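# The cost of keeping extreme points away from zero and one in reformulations of zero-one programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The concave reformulation of De Santis and Rinaldi assumes that the fractional coordinates of the extreme points of the relaxation lie in an interval $[\epsilon,1-\epsilon]$. We ask what it costs to obtain a prescribed $\epsilon$ by tightening the relaxation. For polytopes in $[0,1]^n$ described with auxiliary variables, and $\epsilon n\ge1$, we prove that finding one point with such coordinates, given that a zero-one point exists, is equivalent under randomized reductions to circuit satisfiability with $\Theta(\epsilon n)$ inputs. Under the randomized Exponential Time Hypothesis, the largest $\epsilon$ attainable in polynomial time is therefore of order $(\log n)/n$. Without auxiliary variables, attaining $\epsilon=n^{-1+\delta}$ is NP-hard for each fixed $\delta\in(0,1)$.

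**Keywords** Zero-one programming, Continuous reformulations, Extreme points, Exponential time complexity

## 1 Introduction

A zero-one program can be turned into a concave minimization problem over its relaxation (see e.g. [5], [11], [15]). In the reformulation of De Santis and Rinaldi [4], the concave functions are built from two numbers $x_l$ and $x_u$ that bound the fractional coordinates of the extreme points. The authors assume that these numbers stay at some distance $\epsilon>0$ from 0 and 1, and observe that polytopes have this property. However, $\epsilon$ may be exponentially small, and the smallest positive coordinate of a vertex is NP-hard to compute [10].

The value of $\epsilon$ depends on the relaxation, which we are free to tighten. This suggests a question: *how large an $\epsilon$ can be enforced, and at what cost?*

The closest work is by Brakensiek and Guruswami [2]. Given a linear system with a zero-one solution and a union of intervals $E\subseteq[0,1]$ containing 0 and 1, they find a solution in $E^n$ in randomized time $(2-\operatorname{meas}E)^n$, up to a polynomial factor. For $E=\{0,1\}\cup[\epsilon,1-\epsilon]$ this bound reads $(1+2\epsilon)^n$. We improve it to $(1-\epsilon)^{-n}\le e^{(1+\epsilon)\epsilon n}$ and extend it to optimization. Our main contribution consists of lower bounds, as we know of no earlier one that matches this dependence on $\epsilon$.

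- For polytopes given by a separation oracle, $\Omega(e^{\lfloor n/\lceil e/\epsilon\rceil\rfloor})$ calls are necessary.
- For polytopes described with auxiliary variables, and $\epsilon n\geq 1$, the problem is equivalent under randomized reductions to circuit satisfiability with $\Theta(\epsilon n)$ inputs. If $\epsilon(n)$ is nonincreasing, efficiently computable and $\omega((\log n)/n)$, the exponent $\Theta(\epsilon n)$ is optimal under the randomized Exponential Time Hypothesis. Under the strong form of the hypothesis, and if $\epsilon\to0$, it is optimal up to a factor $e+o(1)$.
- For systems in the original variables with coefficients $0,\pm1$, the problem is NP-hard for $\epsilon=n^{-1+\delta}$. Under the randomized Exponential Time Hypothesis it is not polynomial already for some $\epsilon=\exp(O((\log\log n)^2))/n$.

We do not close the factor $e$ in the second result, or the distance to $(\log n)/n$ in the third.

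Section 2 contains the algorithm and the oracle bound. In Section 3 we prove the equivalence with circuit satisfiability. In Section 4 we remove the auxiliary variables.

## 2 Enforcing the assumption on the extreme points

Consider the problem

$$\min\ c^Tx\quad\text{s.t.}\quad x\in C,\quad x\in\{0,1\}^n,\tag{IP}$$

where $C\subseteq[0,1]^n$ is a rational polytope, and put $X=C\cap\{0,1\}^n$. Let $\epsilon\in(0,1/2]$ be rational. A point is *$\epsilon$-separated* if all its coordinates belong to $\{0,1\}\cup[\epsilon,1-\epsilon]$. With its constant made explicit, the hypothesis of [4] on a compact convex set is the following.

**Assumption 1** *Every extreme point of the set is $\epsilon$-separated.*

An *$\epsilon$-tightening* of $C$ is a compact convex set $C'$ that satisfies Assumption 1 and $X\subseteq C'\subseteq C$. Replacing $C$ by $C'$ leaves (IP) unchanged, and allows $\epsilon$ and $1-\epsilon$ to be used in place of $x_l$ and $x_u$. Any method that produces even one extreme point of an $\epsilon$-tightening solves the problem

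$$\text{given } C \text{ with } X\ne\emptyset,\ \text{find an }\epsilon\text{-separated point of } C.\tag{SP}$$

Our lower bounds are stated for (SP), so they apply to all such methods. Proposition 1 below shows that solving (SP) also suffices to optimize over a tightening.

We consider three forms of input:

1. an *explicit* polytope $\{x: Ax\le b\}$;
2. a *projected* polytope $\{x: Ax+Bu\le b\text{ for some }u\}$;
3. an *oracle* polytope, given by a strong separation oracle and a bound on the encoding length of its vertices.

We write $s\ge n$ for the input size, including that of $\epsilon$. In all three cases, linear optimization takes polynomial time, by the equivalence of separation and optimization for rational polyhedra [6]. Randomized algorithms are required to succeed with probability at least $2/3$, unless another probability is stated.

**Theorem 1** *There is a randomized polynomial-time procedure that either returns an $\epsilon$-separated point of $C$ or reports failure. If $X\neq\emptyset$, it succeeds with probability at least $(1-\epsilon)^n$. Hence (SP) can be solved in randomized time $(1-\epsilon)^{-n}s^{O(1)}$.*

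**Proof.** Start with $D=C$ and $J=\{1,\dots,n\}$. If $D$ is empty, report failure. If $J$ is empty, return the unique point of $D$. Otherwise compute

$$\sigma=\max_{x\in D}\ \min_{i\in J,\ v\in\{0,1\}}|x_i-v|.$$

This is a linear program, since each $|x_i-v|$ is affine on the cube. There are two cases.

1. If $\sigma\ge\epsilon$, return a maximizer.
2. If $\sigma<\epsilon$, the minimax theorem gives a probability vector $w$ on $J\times\{0,1\}$ such that
$$\sum_{i,v}w_{iv}|x_i-v|\le\sigma\qquad\text{for all }x\in D.\tag{1}$$
It can be computed in polynomial time, because separation for (1) is linear optimization over $D$. Round $w$ to a dyadic probability vector of polynomial length for which (1) holds with $\epsilon$ in place of $\sigma$. Draw $(i,v)$ from it, replace $D$ by its face $D\cap\{x_i=v\}$, remove $i$ from $J$, and repeat.

Coordinates outside $J$ are fixed at 0 or 1, so any returned point is $\epsilon$-separated. Fix $y\in X$. While $y\in D$, inequality (1) at $x=y$ shows that the next draw removes $y$ with probability at most $\epsilon$. There are at most $n$ draws, and the procedure cannot fail while $y\in D$. □

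Methods of Frank–Wolfe type access the feasible set through a sequence of linear minimizations. These can be answered consistently with a single tightening.

**Proposition 1** *Let $X\ne\emptyset$, and let integer vectors $c^1,\dots,c^T$ be presented one at a time, each possibly depending on the earlier answers. A randomized algorithm returns $\epsilon$-separated points $x^1,\dots,x^T$ such that each $x^t$ minimizes $(c^t)^Tx$ over the same $\epsilon$-tightening $C'$. The set $C'$ depends on the run. The time is $(1-\epsilon)^{-n}$ times a polynomial in $s$ and the total length of the vectors.*

**Proof.** By a *search* we mean repeated runs of the procedure of Theorem 1. In the $j$-th search we use enough runs that, on a polytope containing a zero-one point, it fails with probability at most $2^{-j}/3$. With probability at least $2/3$ no such failure occurs, and we assume this.

Maintain a polytope $D\supseteq X$, initially $C$, and a list $V$, initially empty. Given $c=c^t$, a search on $D\cap\{c^Tx\le z\}$ succeeds for $z=\|c\|_1$ and fails for $z=-\|c\|_1-1$. Bisection finds an integer $z_t$ with a success at $z_t$ and a failure at $z_t-1$. The failure implies $c^Ty\ge z_t$ for all $y\in X$.

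Add the point found at $z_t$ to $V$, replace $D$ by $D\cap\{c^Tx\ge z_t\}$, and return a minimizer $x^t$ of $c^Tx$ over $V$.

At the end, $C'=\operatorname{conv}(X\cup V)$ is an $\epsilon$-tightening. The point $x^t$ has value at most $z_t$. The points of $X$, and those added to $V$ after step $t$, have value at least $z_t$. Thus $x^t$ is optimal over $C'$. □

For oracle polytopes there is an unconditional lower bound. Its proof is a depth argument of the kind used in [1].

**Proposition 2** *Let $R=\lceil e/\epsilon\rceil$ and $m=\lfloor n/R\rfloor\ge1$. Every randomized algorithm for (SP) on oracle polytopes makes at least $\frac23e^m-1$ calls in the worst case, even if the vertices have encoding length $n^{O(1)}$.*

**Proof.** Choose $m$ disjoint blocks of $R$ coordinates. Let $\Omega$ consist of the $R^m$ zero-one vectors with a single 1 in each block and zeros elsewhere. Let $C_0$ be the convex hull of the barycenters of all $Y\subseteq\Omega$ with $|Y|>\epsilon^{-m}$.

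By subadditivity of entropy, the concave function $\sum_i x_i\ln(1/x_i)$ is at least $\ln|Y|$ at the barycenter of $Y$. It therefore exceeds $m\ln(1/\epsilon)$ on $C_0$. At an $\epsilon$-separated point with coordinate sum $m$, it is at most $m\ln(1/\epsilon)$. So $C_0$ contains no $\epsilon$-separated point.

Fix a separation oracle for $C_0$. For $x\notin C_0$, let $Y(x)$ be the set of points of $\Omega$ that violate the inequality returned at $x$. Then $|Y(x)|\le\epsilon^{-m}\le e^{-m}|\Omega|$, since otherwise the barycenter of $Y(x)$ would lie in $C_0$ and violate that inequality. For $x\in C_0$ put $Y(x)=\emptyset$.

Draw $y$ uniformly from $\Omega$ and let $C=\operatorname{conv}(C_0\cup\{y\})$. Its oracle may give the same answer as that of $C_0$ whenever $y\notin Y(x)$. Fix the random bits of an algorithm making at most $q$ calls, and run it on $C_0$. It can succeed on $C$ only if $y\in Y(x)$ for one of the first $q$ queries $x$ of this run, or for its output. The success probability is thus at most $(q+1)e^{-m}$. □

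## 3 Equivalence with circuit satisfiability

To replace the oracle by a linear system, we need a small relaxation whose points are true mixtures of assignments for as long as these mixtures have small support. We use flow formulations of dynamic programs [12], coupled through their marginals as in [17]. The states are polynomial fingerprints [9]. Hashing of small sets has been used to create gaps in [13], and hashed prefixes of a witness also appear in [19].

Let $\psi$ be a nonempty set of clauses, each with at most three literals, in the ordered variables $z_1,\dots,z_T$. A string $a\in\{0,1\}^t$ is *admissible* if it satisfies all clauses that involve only $z_1,\dots,z_t$.

**Lemma 1** *Given $\psi$ and an integer $K\ge1$, one can construct, in time polynomial in $T$, $|\psi|$ and $K$, a system $Au=b$, $u\ge0$, with coefficients in $\{0,\pm1\}$ and with $z_1,\dots,z_T$ among its variables, such that:*

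*(i) if $\theta\ge0$, $u\ge0$ and $Au=\theta b$, then all entries of $u$ are at most $\theta$;*

*(ii) every satisfying assignment of $\psi$ extends to a zero-one solution;*

*(iii) for every solution there are $t\le T$ and a distribution $\nu$ on admissible strings of length $t$, with mean $(z_1,\dots,z_t)$, such that $t=T$ or $|\operatorname{supp}\nu|>K$.*

**Proof.** Choose a prime $q$ with $T^2K^2<q\le2T^2K^2$. For $\alpha\in\mathbb F_q$, define

$$\varphi_\alpha(a_1\dots a_t)=\sum_{i=1}^ta_i\alpha^i,\qquad \pi_{\alpha,t}(a)=\big(\varphi_\alpha(a_1\dots a_{t-1}),\,a_t\big).$$

For all $\alpha,\beta\in\mathbb F_q$ and every clause $\gamma$, build a graph $G_{\alpha\beta\gamma}$ with layers $0,\dots,T$. A node of layer $t\geq1$ is a triple $(\sigma,\tau,\rho)$, where $\sigma,\tau\in\mathbb F_q$ and $\rho$ assigns values to the variables of $\gamma$ with index at most $t$. Layer 0 has the single node $(0,0,\emptyset)$.

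For each $v\in\{0,1\}$, an arc with label $v$ leads from $(\sigma,\tau,\rho)$ in layer $t-1$ to $(\sigma+v\alpha^t,\tau+v\beta^t,\rho')$ in layer $t$. Here $\rho'$ is $\rho$, extended by $z_t=v$ if $z_t$ occurs in $\gamma$. Delete the nodes of layer $T$ at which $\rho$ falsifies $\gamma$. The paths from layer 0 to layer $T$ then correspond to the strings satisfying $\gamma$.

The system requires a unit flow from layer 0 to layer $T$ in each graph. It has further variables $y_{\alpha,t}(\sigma,v)$ and $z_t$, subject to the following equations. In $G_{\alpha\beta\gamma}$, among the arcs with label $v$ entering layer $t$,

- those whose tail has first component $\sigma$ carry total flow $y_{\alpha,t}(\sigma,v)$;
- those whose tail has second component $\tau$ carry total flow $y_{\beta,t}(\tau,v)$.

Finally, $z_t=\sum_\sigma y_{0,t}(\sigma,1)$.

Every variable measures flow between two consecutive layers, which gives (i). Sending all flows along the paths of one satisfying assignment gives (ii).

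To prove (iii), fix a solution and decompose each flow into paths. This gives distributions $\mu_{\alpha\beta\gamma}$ on the strings that satisfy $\gamma$, and

$$\text{under }\mu_{\alpha\beta\gamma},\quad \pi_{\alpha,i}\text{ has law }y_{\alpha,i}\quad\text{and}\quad\pi_{\beta,i}\text{ has law }y_{\beta,i}.\tag{2}$$

Call $\alpha$ *clean at $i$* if the map $(\sigma,v)\mapsto\sigma+v\alpha^i$ is injective on $\operatorname{supp}y_{\alpha,i}$. Let $t\in\{1,\dots,T\}$ be the largest index for which some $\alpha$ is clean at all of $1,\dots,t-1$, and fix this $\alpha$.

We first show that the law of $(a_1,\dots,a_t)$ under $\mu_{\alpha\beta\gamma}$ does not depend on $\beta$ or $\gamma$. By (2), it is supported on

$$W=\{a\in\{0,1\}^t:\ \pi_{\alpha,i}(a)\in\operatorname{supp}y_{\alpha,i}\text{ for all }i\le t\}.$$

For $a\in W$ and $2\le i\le t$, the pair $\pi_{\alpha,i}(a)$ contains $\varphi_\alpha(a_1\dots a_{i-1})$. This value determines $\pi_{\alpha,i-1}(a)$, because $\alpha$ is clean at $i-1$. Going backwards, $\pi_{\alpha,t}(a)$ determines all bits of $a$. Hence only one distribution $\nu$ on $W$ has image $y_{\alpha,t}$, as claimed.

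Since $\gamma$ is arbitrary, $\nu$ is supported on admissible strings. Taking $\beta=0$ in (2) shows that its mean is $(z_1,\dots,z_t)$.

Suppose now that $t<T$ and $|\operatorname{supp}\nu|\le K$. Two distinct strings of the same length have equal fingerprints $\varphi_\beta$ for at most $T$ values of $\beta$. As $T^2\binom K2<q$, there is a $\beta$ such that, for every $i\le t$, the map $\varphi_\beta$ is injective on the length-$i$ prefixes of $\operatorname{supp}\nu$.

By (2), $y_{\beta,i}$ is the law of $\pi_{\beta,i}$ under $\nu$. Distinct pairs $(\sigma,v)$ in its support come from distinct prefixes, whose fingerprints $\sigma+v\beta^i$ differ. Thus $\beta$ is clean at $1,\dots,t$, contradicting the choice of $t$. □

We apply the lemma to circuits, whose gates have at most two inputs. Let the input of a circuit $\Phi$ be divided into words $a_1,\dots,a_m$ of $k$ bits each. For each $j$, let $F_j$ be a circuit that computes a zero-one vector from $a_1,\dots,a_j$.

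**Lemma 2** *Given these circuits and $K\ge1$, one can construct, in time polynomial in their sizes and in $2^kK$, a system with coefficients in $\{0,\pm1\}$ and property (i) of Lemma 1. It has designated vectors of variables $x^1,\dots,x^m$, and:*

*(i) if $\Phi$ is satisfiable, the system has a zero-one solution;*

*(ii) otherwise, for every solution there are $j\ge1$ and a distribution $\nu$ on $(a_1,\dots,a_j)$ such that $|\operatorname{supp}\nu|>K$ and $x^i=\mathbb E_\nu F_i$ for all $i\le j$.*

**Proof.** Introduce a variable for each input bit and each gate, with distinct gates for the outputs $x^j$ of $F_j$. Stage $j$ consists of $a_j$ followed by the gates of $F_j$ in topological order. List stages $1,\dots,m$ and then the gates of $\Phi$. Let $\psi$ express that all gates are evaluated correctly and that $\Phi$ outputs 1. Apply Lemma 1 with $2^kK$ in place of $K$. Then (i) is immediate.

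If $\Phi$ is unsatisfiable, no admissible string has full length. Lemma 1 therefore gives a distribution on more than $2^kK$ admissible strings of some length $t$. Let $j$ be the number of stages completed within the first $t$ variables. Each of these strings is determined by $a_1,\dots,a_j$ and at most $k$ further input bits. So the marginal $\nu$ on $(a_1,\dots,a_j)$ has more than $K$ points in its support, and in particular $j\geq1$. The identities $x^i=\mathbb E_\nu F_i$ follow from the statement about the mean. □

We can now prove the main result. Part (a) uses pairwise independent sampling [3], in the spirit of [14]. Part (b) labels a tree at random, as in the theory of tree codes [16].

**Theorem 2**

*(a) From $\epsilon$ and a projected polytope $C\subseteq[0,1]^n$, one can construct in randomized polynomial time a circuit with*
$$N=\lceil -n\log_2(1-\epsilon)\rceil+2\le2\epsilon n+3$$
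*inputs. Every satisfying input yields an $\epsilon$-separated point of $C$ in polynomial time. If $X\neq\emptyset$, the circuit is satisfiable with probability at least $3/4$.*

*(b) From $\epsilon$ and a circuit $\Phi$ with $N$ inputs, one can construct, in randomized time polynomial in the input size and $1/\epsilon$, a projected polytope $C\subseteq[0,1]^n$ with*
$$n\le17N/\epsilon.$$
*If $\Phi$ is satisfiable, then $X\ne\emptyset$. Otherwise, with probability at least $1-2^{-n}$, the polytope has no $\epsilon$-separated point. For each fixed $\eta>0$, the constant 17 can be replaced by $(1+\eta)e\ln2$ when $N$ and $1/\epsilon$ are large enough.*

**Proof.** (a) Suppose the procedure of Theorem 1 uses $r$ random bits. Draw $M\in\mathbb F_2^{r\times N}$ and $v\in\mathbb F_2^r$ uniformly. On input $a$, the circuit runs the procedure with the bits $Ma+v$ and accepts if it succeeds.

The $2^N$ strings $Ma+v$ are uniform and pairwise independent. If $X\ne\emptyset$, the number of accepted inputs has mean at least 4 and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/4$.

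(b) Fix an integer $h\ge4$. Choose an integer $R$ with $e/\epsilon+1\le R\le e/\epsilon+3$, and put

$$k=\lfloor h\log_2e\rfloor-4,\qquad m=\lceil N/k\rceil,\qquad n=mhR.$$

For $h=4$ we have $k=1$ and $n\le4N(e+3\epsilon)/\epsilon\le17N/\epsilon$. Since $h/k\to\ln2$, a large fixed $h$ gives the sharper constant. Add unused inputs to $\Phi$ so that its input consists of $m$ words of $k$ bits.

The sequences of at most $m$ words are the nodes of a $2^k$-ary tree. Give each non-root node $w$ random labels $H(w,1),\dots,H(w,h)\in\{0,\dots,R-1\}$ as follows. Encode the pairs $(w,i)$ injectively in a binary field that has at least $R^2$ elements and degree $O(N+\log R)$. Evaluate one uniformly random polynomial of degree less than $hn$ at these elements. Read each value as an integer and reduce it modulo $R$.

Any $hn$ labels are independent, and each takes any given value with probability at most

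$$\frac1R+\frac1{R^2}\le\frac1{R-1}\le\frac\epsilon e.\tag{3}$$

Once the polynomial is drawn, $H$ is computed by a circuit of polynomial size.

For $w$ of depth $j$, let $F_j(w)$ be the vector of length $hR$ whose entry $(i,r)$ is 1 if $H(w,i)=r$ and 0 otherwise. Apply Lemma 2 with $K=n$. Let $C$ be the projection of the solution set onto the $n$ designated variables, which we index by triples $(j,i,r)$. If $\Phi$ is satisfiable, then $X\neq\emptyset$.

Call a set $B$ of triples *thin* if it contains at most $1/\epsilon$ triples for each pair $(j,i)$. A non-root node $(a_1,\dots,a_j)$ *fits* $B$ if

$$\big(j',i,H((a_1,\dots,a_{j'}),i)\big)\in B\qquad\text{for all }j'\le j\text{ and }i\le h.$$

We claim that, with probability at least $1-2^{-n}$,

$$\text{fewer than }n\text{ nodes fit }B,\text{ for every thin set }B.\tag{4}$$

If at least $n$ nodes fit $B$, some subtree containing the root has exactly $n$ other nodes, all of which fit $B$. Such a subtree is specified by recording which children are present for its first $n$ nodes in breadth-first order. So there are at most $\binom{2^kn}{n}\le(e2^k)^n$ such subtrees.

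By (3) and independence, all $hn$ labels of a given subtree fall in a given thin set with probability at most $e^{-hn}$. There are at most $2^n$ thin sets, and $2^k\le e^h/16$. Hence (4) fails with probability at most $2^n(e/16)^n\le2^{-n}$.

Assume (4), let $\Phi$ be unsatisfiable, and suppose that $x\in C$ is $\epsilon$-separated. Extend $x$ to a solution of the system, and take $j$ and $\nu$ from Lemma 2. Let $B$ be the set of triples $(j',i,r)$ with $j'\le j$ at which $x$ is positive.

For each $j'\le j$ and each $i$, the corresponding $R$ coordinates of $x$ form a probability vector whose positive entries are at least $\epsilon$. So $B$ is thin. Every node in $\operatorname{supp}\nu$ fits $B$, and there are more than $n$ such nodes. This contradicts (4). □

We use the hypotheses of [8] in their randomized form. *ETH* states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. *SETH* states that for each $\delta<1$ there is a $k$ for which no randomized algorithm decides $k$-SAT in time $O(2^{\delta N})$.

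**Corollary 1** *Let $\epsilon=\epsilon(n)$ be nonincreasing and computable in time $n^{O(1)}$, and consider randomized algorithms for (SP) on projected polytopes.*

*(i) If $\epsilon n=O(\log n)$, polynomial time suffices.*

*(ii) If $\epsilon n/\log n\to\infty$ and ETH holds, time $2^{o(\epsilon n)}s^{O(1)}$ does not suffice.*

*(iii) If $\epsilon n/\log n\to\infty$, $\epsilon\to0$ and SETH holds, time $e^{\kappa\epsilon n}s^{O(1)}$ does not suffice for any $\kappa<1/e$.*

**Proof.** Statement (i) follows from Theorem 1. For (ii) put $\lambda=17$. For (iii) put $\lambda=(1+\eta)e\ln2$, where $\kappa e(1+\eta)<1$.

Given a formula with $N$ variables and bounded clause width, let $n$ be the least integer with $\epsilon(n)n\ge\lambda N$. Monotonicity gives $\epsilon(n)n<\lambda N+1$, and so $\log n=o(N)$. Apply Theorem 2(b) with $\epsilon(n)$, and add zero coordinates to reach dimension $n$. This takes time $2^{o(N)}$.

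Run the supposed algorithm up to its time bound, and accept if it returns an $\epsilon$-separated point of $C$, which linear programming can check. This decides the formula with bounded error. The time is $2^{o(N)}$ in case (ii) and $2^{\kappa e(1+\eta)N+o(N)}$ in case (iii), contradicting the respective hypothesis. □

## 4 Zero-one linear programming problems

We turn to explicit polytopes, where every variable of the system counts towards $n$. The system of Lemma 2 is then too large to be used directly. We nest copies of it of decreasing size, and replace the random labels by a disperser, a tool used for gap amplification in [18].

The following is the extractor theorem of Guruswami, Umans and Vadhan [7], in the special case we need: error $1/2$, half of the entropy extracted, and only the size of the image retained.

**Proposition 3** *There is a constant $d_0$ such that, for all integers $M\ge2p\ge2$, there is a map $E:\{0,1\}^M\times\{1,\dots,\Delta\}\to\{0,1\}^p$ with $\Delta\le M^{d_0}$, computable uniformly in time $M^{O(1)}$, for which $|W|\ge2^{2p}$ implies $|E(W\times\{1,\dots,\Delta\})|\ge2^{p-1}$.*

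**Theorem 3** *There is a constant $d$ with the following property. Given a circuit $\Phi$ of size $S\ge2$, inputs included, and an integer $1\le\ell\le S$, one can construct in deterministic time $S^{O(\ell)}$ a polytope*

$$P=\{x: Ax=b,\ x\ge0\}\subseteq[0,1]^n,\qquad n\le S^{\ell+d\log_2(2\ell)},$$

*with coefficients in $\{0,\pm1\}$. If $\Phi$ is satisfiable, $P$ contains a zero-one point. Otherwise every point of $P$ has a coordinate in $(0,S^{-\ell})$.*

**Proof.** Circuits of bounded size can be decided directly, so we assume that $S$ is large.

We first build a system for each integer $1\le\lambda\le S$. Put $M=S^3$ and $p=\lceil(\lambda+3d_0)\log_2S\rceil+2$. Then $2p\le M$, and the map $E$ of Proposition 3 satisfies $2^{p-1}>\Delta S^\lambda$.

Apply Lemma 2 with words of one bit and $K=2^{2p}$. For a prefix $w$ of length $j$, let $F_j(w)$ be the indicator vector of

$$\{E(w0\dots0,i): i\le\Delta\}\subseteq\{0,1\}^p.$$

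For an absolute integer constant $d_1\ge2$, the resulting system has at most $S^{d_1\lambda}$ variables, of which at most $S^{\lambda+d_1}$ are designated.

If $\Phi$ is unsatisfiable, Lemma 2 and Proposition 3 show that in every solution some vector $x^j$ has at least $2^{p-1}$ positive entries, with sum at most $\Delta$. Thus

$$\text{every solution has a designated entry in }(0,S^{-\lambda}).\tag{5}$$

We now nest these systems. Put $r_1=\ell$, $\lambda_i=\lceil r_i/d_1\rceil$ and $r_{i+1}=r_i-\lambda_i$, stopping when $r_{L+1}=0$. Then $\sum_i\lambda_i=\ell$. Since $r_{i+1}\le(1-1/d_1)r_i$, we have $L\le1+d_1\ln\ell$. Let $A_iu=b_i$, $u\geq0$, be the system for $\lambda_i$, and let $I_i$ index its designated variables.

For each $i\le L$ and each sequence $\tau\in I_1\times\dots\times I_{i-1}$, introduce a vector $u^\tau\ge0$ and impose

$$A_iu^\tau=\theta_\tau b_i,\qquad\text{where }\ \theta_\emptyset=1\ \text{ and }\ \theta_{(\tau,v)}=u^\tau_v.$$

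These constraints define $P$. Their coefficients lie in $\{0,\pm1\}$, and property (i) of Lemma 1 shows by induction that $P$ lies in the unit cube.

Level $i$ has at most $S^{\ell-r_i+d_1(i-1)}$ vectors, each of length at most $S^{d_1\lambda_i}\le S^{r_i+d_1}$. Therefore

$$n\le\sum_{i=1}^LS^{\ell+d_1i}\le S^{\ell+d_1L+1},$$

which gives the stated size and running time. It remains to consider two cases.

1. Suppose $\Phi$ is satisfiable. Take a zero-one solution $\bar u_i$ of each system. Setting $u^\tau=\theta_\tau\bar u_i$ level by level gives a zero-one point of $P$.

2. Suppose $\Phi$ is unsatisfiable, and take any point of $P$. If $\theta_\tau>0$ at level $i$, then $u^\tau/\theta_\tau$ solves the $i$-th system. By (5), some $v\in I_i$ satisfies $0<\theta_{(\tau,v)}<\theta_\tau S^{-\lambda_i}$. Starting from $\theta_\emptyset=1$, after $L$ steps we reach a coordinate in $(0,S^{-\ell})$. □

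**Corollary 2** *Consider (SP) on explicit polytopes with $n^{O(1)}$ constraints and coefficients in $\{0,\pm1\}$.*

*(i) For each fixed $\delta\in(0,1)$, the problem is NP-hard when $n^{-1+\delta}\le\epsilon\le1/2$.*

*(ii) There is a constant $d_2$ such that, under ETH, it has no randomized polynomial-time algorithm when $\exp(d_2(\ln\ln n)^2)/n\le\epsilon\le1/2$.*

**Proof.** In Theorem 3, add zero coordinates so that $n=\lfloor S^{\ell+d\log_2(2\ell)}\rfloor$. An algorithm for (SP) then decides $\Phi$ whenever $\epsilon\ge S^{-\ell}$.

For (i), fix $\ell$ so large that $\ell\ge(1-\delta)(\ell+d\log_2(2\ell))$. The reduction is polynomial, and $n^{-1+\delta}\ge S^{-\ell}$.

For (ii), write a 3-SAT formula on $N$ variables as a circuit with $N\le S=O(N^3)$, and take $\ell=\lceil\sqrt N\rceil$. Then $\ln n=\Theta(\sqrt N\ln N)$, and

$$nS^{-\ell}\le\exp\big(O((\ln N)^2)\big)\le\exp\big(d_2(\ln\ln n)^2\big)$$

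for a suitable $d_2$. A polynomial algorithm would decide the formula in time $n^{O(1)}=2^{o(N)}$. □

## References

[1] Basu A., Oertel T., *Centerpoints: a link between optimization and convex geometry.* SIAM J. Optim. 27, 2017.

[2] Brakensiek J., Guruswami V., *Bridging between 0/1 and linear programming via random walks.* Proc. STOC, 2019. arXiv:1904.04860.

[3] Chor B., Goldreich O., *On the power of two-point based sampling.* J. Complexity 5, 1989.

[4] De Santis M., Rinaldi F., *Continuous reformulations for zero-one programming problems.* Technical Report 16, Dipartimento di Informatica e Sistemistica, Sapienza Università di Roma, 2010.

[5] Giannessi F., Niccolucci F., *Connections between nonlinear and integer programming problems.* Symposia Mathematica 19, 1976.

[6] Grötschel M., Lovász L., Schrijver A., *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

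[7] Guruswami V., Umans C., Vadhan S., *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes.* J. ACM 56(4), 2009.

[8] Impagliazzo R., Paturi R., *On the complexity of k-SAT.* J. Comput. Syst. Sci. 62, 2001.

[9] Karp R.M., Rabin M.O., *Efficient randomized pattern-matching algorithms.* IBM J. Res. Dev. 31, 1987.

[10] Kuno T., Sano Y., Tsuruda T., *Computing Kitahara–Mizuno's bound on the number of basic feasible solutions generated with the simplex algorithm.* Optim. Lett. 12, 2018.

[11] Lucidi S., Rinaldi F., *Exact penalty functions for nonlinear integer programming problems.* J. Optim. Theory Appl. 145, 2010.

[12] Martin R.K., Rardin R.L., Campbell B.A., *Polyhedral characterization of discrete dynamic programming.* Oper. Res. 38, 1990.

[13] Marx D., *Completely inapproximable monotone and antimonotone parameterized problems.* J. Comput. Syst. Sci. 79, 2013.

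[14] Paturi R., Pudlák P., *On the complexity of circuit satisfiability.* Proc. STOC, 2010.

[15] Raghavachari M., *On connections between zero-one integer programming and concave programming under linear constraints.* Oper. Res. 17, 1969.

[16] Schulman L.J., *Coding for interactive communication.* IEEE Trans. Inform. Theory 42, 1996.

[17] Sherali H.D., Adams W.P., *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.* SIAM J. Discrete Math. 3, 1990.

[18] Umans C., *Hardness of approximating $\Sigma_2^p$ minimization problems.* Proc. FOCS, 1999.

[19] *Hamming approximation for strict 3-SAT with vanishing advantage.* arXiv:2612.34664, 2026.
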